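# Universal Independence Testing in Ergodic Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Two independent time series can look strongly correlated over a long record, and most independence tests control this effect by assuming a mixing rate. Ryabko (2019) left open whether independence can be learned in the limit from one trajectory under stationarity and ergodicity alone. This paper shows that it cannot, and locates the exact boundary. Independence from an ergodic process $X$ can be tested consistently if and only if $X$ is weakly mixing. The negative half holds even when the law of $X$ is known. The positive half is attained by a single test that knows neither law and uses no mixing rate. This test makes finitely many errors almost surely. For every independent stationary pair, the probability that it ever raises a false alarm is at most a prescribed level. The main tool is a maximal inequality, optimal up to a constant, that controls spurious correlation at all time scales simultaneously. As a consequence, weakly mixing series can be clustered into independent groups without knowing the number of groups.

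## 1 Introduction

Deciding whether two signals are related is a first step in structure learning and causal discovery. For i.i.d. observations, universally consistent tests are known (Gretton and Györfi, 2010). For time series, slow fluctuations can produce large correlations between independent processes (Yule, 1926). A learner who sees one trajectory and has no bound on its memory does not know how long such a correlation can last.

Most tests remove this difficulty by assuming that dependence over time decays at some rate. Without a rate, basic questions can become undecidable. For example, no procedure consistently decides whether two processes have the same law, even within the strongly ergodic class of B-processes (Ryabko, 2010). For independence of ergodic processes, Ryabko (2017; 2019, Chapter 5) ruled out consistent tests with a guaranteed level. The existence of a test that is only required to be eventually correct remained open.

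We settle this question and determine the processes for which such a test exists. At one sample size, the largest Fourier coefficient of one series bounds its spurious correlation with any independent stationary series. Under weak mixing this coefficient tends to zero, but no rate is available, so a union bound over sample sizes is not enough. We show that examining infinitely many time scales for a correlation of size $\delta$ costs only a factor of order $1/\delta$.

The analysis is organized around four questions:

- **Sources:** Which forms of dependence leave evidence in a single trajectory?
- **Calibration:** How large can a spurious correlation become over all time scales?
- **Consistency:** For which processes is independence learnable in the limit?
- **Utility:** What structure can then be recovered, and how quickly?

**Main Contributions:**

1. We prove that no consistent independence test exists for stationary ergodic pairs. The impossibility holds for every fixed law of $X$ that is not weakly mixing (Theorem 6.2).
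2. We construct one test that is strongly consistent whenever either process is weakly mixing. More generally, it detects every dependence that the periodic and almost periodic components of $X$ do not explain (Theorem 6.1).
3. We prove a time-uniform bound on spurious correlation under stationarity alone, with a matching lower bound (Theorem 5.3 and Proposition 5.4).
4. We obtain consistent independence clustering with an unknown number of clusters, and bounds on detection time. We also show that Granger non-causality remains untestable under weak mixing (Section 7).

## 2 Related Work

Corrections for autocorrelation go back to Bartlett (1935). The kernel test of Chwialkowski and Gretton (2014) is calibrated under mixing conditions. Recent work treats high-dimensional nonstationary series (Zhang, 2026) and conditional independence (Shi and Shah, 2026). Betting tests (Podkopaev et al., 2023) are valid at all sample sizes simultaneously, but do not allow arbitrary serial dependence. The shift tests of Harris (2020) and Yuan and Shou (2024) need only stationarity. They control the false-alarm probability at one sample size and a fixed level, which does not make both errors vanish.

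The work of Ryabko is closest to our setting. His impossibility proof for tests with a guaranteed level uses circle rotations, and our lower bound also builds on rotations. Ryabko (2017) also gives a consistent independence clustering algorithm for ergodic data when the number of clusters is known. Topological obstructions to testing appear in Dembo and Peres (1994). Ornstein and Weiss (2007) and Gutman and Hochman (2008) prove related impossibility results for isomorphism invariants.

Our maximal inequality combines a sparse family of dyadic intervals (see Lerner and Nazarov, 2019) with the transference principle of Calderón (1968). Correlations at many scales are also controlled in the proof of the return-times theorem (Bourgain et al., 1989). To our knowledge, the inequality and the characterization of testability below are new.

## 3 Preliminaries

**Observation Model.** The processes $X=(X_t)_{t\in\mathbb Z}$ and $Y=(Y_t)_{t\in\mathbb Z}$ take values in standard Borel alphabets with at least two points each. The learner observes $(X_t,Y_t)$ for $1\le t\le n$. Independence always refers to the entire sequences. We write $S$ for the left shift. For a stationary ergodic law $\mu$, let $\mathcal E(\mu)$ be the set of stationary ergodic laws of $(X,Y)$ with $X\sim\mu$.

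**Tests.** A test is a sequence of measurable functions $\psi_n\in[0,1]$ of the first $n$ observations, giving the probability of declaring dependence. It is **weakly consistent** on a class if $\mathbb E\psi_n\to0$ under every independent law in the class and $\mathbb E\psi_n\to1$ under every dependent law. It is **strongly consistent** if, under every law in the class, it is almost surely correct for all large $n$.

**Weak Mixing.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. An *eigenfunction* of an ergodic process $X\sim\mu$ with *frequency* $\theta\in\mathbb T$ is a nonzero $\chi\in L^2(\mu)$ with $\chi\circ S=e(\theta)\chi$. The eigenfunctions generate a shift-invariant $\sigma$-algebra $\mathcal K_X$, called the Kronecker factor. It records the phases of all periodic and almost periodic components of $X$.

The process is **weakly mixing** if $\mathcal K_X$ is trivial. This is a qualitative condition. It holds for every mixing process, including all B-processes, however slowly their correlations decay.

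### 3.1 Tools from Ergodic Theory

Besides Birkhoff's theorem and the ergodic decomposition, we use three published facts. See Glasner (2003) for the first two.

**(F1)** The frequencies of an ergodic process form a countable group. Eigenfunctions have constant modulus and span a dense subspace of $L^2(\mathcal K_X)$. Those with nonzero frequency have mean zero. Moreover, $\mathcal K_X$ is generated by a Haar-distributed variable $\pi(X)$ in a compact metrizable abelian group, with $\pi(SX)=\pi(X)+z_0$ for a fixed $z_0$.

**(F2)** The product of two ergodic systems is ergodic if and only if they share no nonzero frequency.

**(F3)** *Uniform Wiener–Wintner theorem* (Bourgain, 1990; Assani, 2003). If $X$ is ergodic, $h$ is bounded and $\mathbb E[h(X)\mid\mathcal K_X]=0$, then almost surely
$$
\sup_{\theta\in\mathbb T}\Big|\frac1n\sum_{t=1}^n h(S^tX)\,e(t\theta)\Big|\to0 .
$$

## 4 Sources of Dependence

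**Sources.** For a stationary pair with $X$ ergodic, we distinguish two cases.

**(S1) *Clock coupling.*** The processes are conditionally independent given $\mathcal K_X$. This includes independent pairs. It also includes two series that follow the same seasonal cycle and have independent noise.

**(S2) *Residual dependence.*** The processes are not conditionally independent given $\mathcal K_X$.

**Assumptions.** The guarantees for our test use one of the following.

**(A1) *Stationarity.*** The pair $(X,Y)$ is stationary.

**(A2) *Ergodicity.*** The pair $(X,Y)$ is stationary and ergodic.

A clock coupling can always be explained as an accidental alignment of phases.

**Proposition 4.1 (Clock Couplings Average to Independence).** *Let $\lambda$ be a dependent clock coupling with marginals $\mu$ and $\nu$. There is a family $(\lambda_h)$ of dependent clock couplings with these marginals, indexed by a compact group, such that $\lambda_0=\lambda$ and $\int\lambda_h\,dh=\mu\otimes\nu$. Hence the mean power of any test over this family equals its false-alarm probability under $\mu\otimes\nu$.*

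Residual dependence has a witness that involves finitely many coordinates. Fix a countable generating algebra on each alphabet. A **feature** of width $w$ is a simple function of coordinates $0,\dots,w$, with rational values in $[-1,1]$, whose level sets are finite unions of products of sets from that algebra. There are countably many features.

**Proposition 4.2 (Witness of Residual Dependence).** *Under (A2) and (S2), there are features $f,g$ and a rational $\delta\in(0,1)$ such that*
$$
|\mathbb E f(X)g(Y)|>\delta,\qquad \mathbb E\big|\mathbb E[f(X)\mid\mathcal K_X]\big|<\delta/2 .
$$
*Under (A2), if $X$ or $Y$ is weakly mixing, then every dependent pair satisfies (S2).*

## 5 Spurious Correlation Across Time Scales

*Notation.* Let $a$ and $b$ be sequences with values in $[-1,1]$, let $I$ be a finite interval of integers, and fix a tolerance $\kappa\ge0$. Table 1 defines the statistics.

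**Table 1: Window statistics**

| Symbol | Meaning | Definition |
|---|---|---|
| $\lVert a\rVert_I$ | Largest Fourier sum | $\sup_\theta\lvert\sum_{t\in I}a_te(t\theta)\rvert$ |
| $u(I)$ | Spectral peak, up to tolerance $\kappa$ | $\min\{\lVert a'\rVert_I/\lvert I\rvert:\ a'\in\mathbb R^I,\ \sum_{t\in I}\lvert a_t-a'_t\rvert\le\kappa\lvert I\rvert\}$ |
| $c(I)$ | Empirical correlation | $\lvert\sum_{t\in I}a_tb_t\rvert/\lvert I\rvert$ |
| $\mathcal W_j$ | Windows at scale $j$ | $\{(s,s+2^j]:0\le s<2^j\}$ |
| $C_j$ | Smallest correlation | $\min_{I\in\mathcal W_j}c(I)$ |
| $U_j$ | Largest peak | $\max_{I\in\mathcal W_j}u(I)$ |

### 5.1 Within a Window

The peak $u(I)$ depends only on $a$. The spectral formula for the second moment of a weighted sum shows that it limits spurious correlation.

**Lemma 5.1 (Single-Window Bound).** *If $b$ is stationary and independent of $a$, then*
$$
\mathbb E\big[(c(I)-\kappa)_+^2\,\big|\,a\big]\le u(I)^2 .
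$$

### 5.2 Across Windows

Summing Lemma 5.1 over all scales gives nothing. However, a window that is almost covered by smaller windows needs no separate bound, since its correlation is nearly an average of theirs. Lemma 5.2 shows that the remaining windows have small total length. A dyadic interval has the form $(k2^j,(k+1)2^j]$.

**Lemma 5.2 (Sparse Cover).** *Let $\mathcal F$ be a family of dyadic intervals in $(0,N]$, and let $0<\eta<1$. There is a subfamily $\mathcal G\subseteq\mathcal F$ with $\sum_{J\in\mathcal G}|J|\le N/\eta$ such that every $I\in\mathcal F$ contains disjoint members of $\mathcal G$ that cover all but at most $\eta|I|$ of its points.*

**Theorem 5.3 (Time-Uniform Bound).** *Let $a$ and $b$ be independent stationary sequences with values in $[-1,1]$. For all $\delta>\kappa$ and $\varepsilon>0$,*
$$
\mathbb P\big(\exists j\ge0:\ C_j\ge\delta\ \text{ and }\ U_j\le\varepsilon\big)\le\frac{14\,\varepsilon^2}{(\delta-\kappa)^3}.
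$$

For $\kappa=0$, Lemma 5.1 gives the bound $\varepsilon^2/\delta^2$ at a single scale. The additional factor $1/\delta$ in Theorem 5.3 is necessary.

**Proposition 5.4 (Sharpness).** *Let $\kappa=0$ and $0<\varepsilon\le\delta\le1/4$. There are independent stationary sequences with values in $[-1,1]$ for which the probability in Theorem 5.3 is at least $2^{-12}\min\{1,\varepsilon^2/\delta^3\}$.*

## 6 Asymptotic Consistency

**The Test.** Fix $\alpha\in(0,1)$. Enumerate all triples $(f_i,g_i,\delta_i)$, $i\ge1$, consisting of a feature of $X$, a feature of $Y$ and a rational number in $(0,1)$. Set
$$
\varepsilon_i=\sqrt{\frac{\alpha\,\delta_i^3}{112\,i(i+1)}} .
$$
Let $C_{i,j}$ and $U_{i,j}$ be the statistics of Table 1 for
$$
a_t=f_i(S^tX),\qquad b_t=g_i(S^tY),\qquad \kappa=\delta_i/2 .
$$
Index $i$ **raises an alarm** at scale $j$ if $C_{i,j}\ge\delta_i$ and $U_{i,j}\le\varepsilon_i$. Neither threshold depends on $j$.

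For $n\ge4$, let $j$ be the largest integer with $2^{j+2}\le n$. Call $i$ *active* if $i\le j$ and both of its features have width at most $2^j$. Put $\varphi_n=1$ if some active index raises an alarm at scale $j$. Put $\varphi_n=0$ otherwise, and also for $n<4$. The decision uses only the first $n$ observations.

**Theorem 6.1 (Validity and Consistency).**

*(a) Under (A1), if $X$ and $Y$ are independent, then $\mathbb P(\exists n:\varphi_n=1)\le\alpha$.*

*(b) Under (A2), if $X$ and $Y$ are independent, then almost surely $\varphi_n=0$ for all large $n$.*

*(c) Under (A2) and (S2), almost surely $\varphi_n=1$ for all large $n$.*

*In particular, $\varphi$ is strongly consistent on the class of all ergodic pairs in which at least one process is weakly mixing.*

The next theorem shows that a single nonzero frequency defeats every test. This does not follow from Proposition 4.1, because the product law there need not be ergodic.

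**Theorem 6.2 (Impossibility).** *Let $\mu$ be ergodic and not weakly mixing. Suppose a test satisfies $\mathbb E\psi_n\to1$ under every dependent law in $\mathcal E(\mu)$. Then $\limsup_n\mathbb E\psi_n=1$ under some independent law in $\mathcal E(\mu)$.*

*Consequently, no weakly consistent independence test exists for stationary ergodic pairs, even on binary alphabets.*

**Corollary 6.3 (Exact Boundary).** *For a stationary ergodic law $\mu$, the following are equivalent:*

1. *$\mu$ is weakly mixing.*
2. *The test $\varphi$ is strongly consistent on $\mathcal E(\mu)$.*
3. *Some test, which may depend on $\mu$, is weakly consistent on $\mathcal E(\mu)$.*

Theorem 6.1 gives (1)⇒(2), bounded convergence gives (2)⇒(3), and Theorem 6.2 gives (3)⇒(1). Thus, **independence from a process is learnable exactly when that process is weakly mixing, and knowing its law does not move this boundary**. For B-processes in particular, independence is testable although equality of laws is not.

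## 7 Downstream Utility

**Independence Clustering.** Given $M$ series, the goal is their finest partition into mutually independent groups. For every nonempty proper subset $A$ of the series, run $\varphi$ at level $\alpha2^{-M}$ on $A$ against its complement. At time $n$, output the partition generated by the subsets that are not currently rejected.

**Corollary 7.1 (Unknown Number of Clusters).** *If the joint process is stationary and weakly mixing, the output is almost surely correct for all large $n$. With probability at least $1-\alpha$, no output ever joins series from different true groups.*

**Detection Time.** The test stops early on well-behaved data without being told that the data are well behaved. Call a stationary sequence $z$ *$\tau$-sub-Gaussian* if
$$
\mathbb E\exp\Big(\sum_t v_t(z_t-\mathbb Ez_0)\Big)\le\exp\Big(\frac\tau2\sum_t v_t^2\Big)
$$
for all finitely supported real sequences $v$.

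**Proposition 7.2 (Cost of Calibration).**

*(a) Assume (A1). Suppose $|\mathbb Ef_i|\le\delta_i/2$ and $|\mathbb Ef_ig_i|\ge2\delta_i$, and the corresponding sequences $(a_t)$ and $(a_tb_t)$ are $\tau$-sub-Gaussian. Once $i$ is active,*
$$
\mathbb P(\varphi_n=0)\le\frac{4n^2}{\varepsilon_i}\exp\Big(-\frac{n\varepsilon_i^2}{128\tau}\Big).
$$
*Every dependent i.i.d. law has such an index, with $\tau=1$.*

*(b) If $\mathbb E\psi_n\le\alpha$ for all independent stationary pairs, then $\mathbb E\psi_n\le n\alpha$ under every i.i.d. law.*

For a fixed dependent i.i.d. law, $\varphi$ therefore reaches power $1/2$ with $O(\alpha^{-1}\log\alpha^{-1})$ observations as $\alpha\to0$. Every test that is valid under stationarity alone needs at least $1/(2\alpha)$.

**Direction of Dependence.** Say that $X$ *Granger-causes* $Y$ if $Y_0$ and $(X_t)_{t<0}$ are conditionally dependent given $(Y_t)_{t<0}$. The positive result does not extend to this relation.

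**Proposition 7.3 (Granger Causality Is Not Testable).** *On binary alphabets, no test of Granger non-causality is weakly consistent on the class of weakly mixing pairs.*

## 8 Limitations

Consistency is pointwise in the law, and the detection-time bound needs a concentration assumption. The test has no power guarantee against dependent clock couplings. Its constants and its enumeration of features have not been tuned for practical use, and we report no experiments. The clustering procedure runs exponentially many tests in the number of series. All guarantees require stationarity.

# Technical Appendix

## A Proofs

### A.1 Proposition 4.1

*Proof.* Take $\pi$ from (F1). Let $\mu_z$ and $\nu_z$ be the conditional laws of $X$ and $Y$ given $\pi(X)=z$. By (S1), $\lambda=\int\mu_z\otimes\nu_z\,dz$. By stationarity, the shift maps $\mu_z$ to $\mu_{z+z_0}$ and $\nu_z$ to $\nu_{z+z_0}$ for almost every $z$. Define
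$$
\lambda_h=\int\mu_{z+h}\otimes\nu_z\,dz .
$$
Invariance of Haar measure shows that $\lambda_h$ is stationary, has marginals $\mu$ and $\nu$, and averages to $\mu\otimes\nu$.

Under $\lambda_h$, the conditional law given $\pi(X)=z$ is $\mu_z\otimes\nu_{z-h}$, so (S1) holds. Since $\lambda$ is dependent, $z\mapsto\nu_z$ is not almost everywhere constant. Hence $Y$ depends on $\pi(X)$ under every $\lambda_h$. ∎

### A.2 Proposition 4.2

*Proof.* Since $\mathcal K_X\subseteq\sigma(X)$, condition (S1) is equivalent to
$$
\mathbb E\big[(1_A-\mathbb P(A\mid\mathcal K_X))\,1_B\big]=0\qquad\text{for all }A\in\sigma(X),\ B\in\sigma(Y).
$$
Under (S2), choose $A$ and $B$ for which this fails. Put $h=1_A-\mathbb P(A\mid\mathcal K_X)$, so that $|h|\le1$. Choose a rational $\delta$ with $0<2\delta<|\mathbb E\,h1_B|$.

Approximate $h$ and $1_B$ in $L^1$, each with error less than $\delta/2$, by shifted features $f$ and $g$ that depend on coordinates $-w,\dots,w$. Then $|\mathbb Efg|>\delta$, and
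$$
\mathbb E\big|\mathbb E[f\mid\mathcal K_X]\big|=\mathbb E\big|\mathbb E[f-h\mid\mathcal K_X]\big|<\delta/2 .
$$
Composing both functions with $S^w$ turns them into features. Both inequalities are preserved, because the joint law and $\mathcal K_X$ are shift-invariant.

For the last claim, suppose (S1) holds. If $X$ is weakly mixing, then $\mathcal K_X$ is trivial and the pair is independent. If $Y$ is weakly mixing, let $\chi$ be an eigenfunction of $X$. Then $\mathbb E[\chi(X)\mid Y]$ is zero or an eigenfunction of $Y$, so it is constant. By (F1), $Y$ is independent of $\mathcal K_X$. Together with (S1), this gives independence of $X$ and $Y$. ∎

### A.3 Lemma 5.1

*Proof.* Condition on $a$, and let $a'$ attain the minimum defining $u(I)$. Since $|b_t|\le1$,
$$
(c(I)-\kappa)_+\le\frac1{|I|}\Big|\sum_{t\in I}a'_tb_t\Big| .
$$
By Herglotz's theorem, $\mathbb E\,b_sb_t=\int e((t-s)\theta)\,d\sigma(\theta)$ for a positive measure $\sigma$ of mass $\mathbb Eb_0^2\le1$. Therefore
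$$
\mathbb E\Big[\Big(\sum_{t\in I}a'_tb_t\Big)^2\,\Big|\,a\Big]=\int\Big|\sum_{t\in I}a'_te(t\theta)\Big|^2d\sigma(\theta)\le\|a'\|_I^2=|I|^2u(I)^2 .\qquad∎
$$

### A.4 Lemma 5.2

*Proof.* Process $\mathcal F$ in order of increasing length. Select an interval $I$ if at least $\eta|I|$ of its points lie in no previously selected interval. These sets of new points are disjoint, so $\eta\sum_{J\in\mathcal G}|J|\le N$.

A selected interval covers itself. If $I$ is not selected, the earlier selected intervals cover all but fewer than $\eta|I|$ of its points. Those that meet $I$ are contained in $I$, because they are dyadic and no longer than $I$. The maximal ones among them are disjoint and have the same union. ∎

### A.5 Theorem 5.3

*Proof.* We may assume $\delta\le1$. Put $\gamma=\delta-\kappa$, $\eta=\gamma/3$ and $z(I)=(c(I)-\kappa)_+$.

**Step 1: Dyadic intervals.** Fix $N$. Let $\mathcal F$ be the family of dyadic intervals $I\subseteq(0,N]$ with $u(I)\le\varepsilon$, and construct $\mathcal G$ by Lemma 5.2. Both families depend only on $a$. Lemma 5.1 therefore gives
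$$
\mathbb E\sum_{J\in\mathcal G}|J|\,z(J)^2\le\frac{\varepsilon^2N}{\eta}.\tag{1}
$$

Call $I\in\mathcal F$ *bad* if $c(I)\ge\delta$. For a bad interval, let $\mathcal G(I)$ be the disjoint subfamily supplied by Lemma 5.2. Since $|a_tb_t|\le1$,
$$
\delta|I|\le\eta|I|+\sum_{J\in\mathcal G(I)}|J|\,c(J)\le(\eta+\kappa)|I|+\sum_{J\in\mathcal G(I)}|J|\,z(J).
$$
The intervals in $\mathcal G(I)$ have total length at most $|I|$, so Cauchy–Schwarz yields
$$
\sum_{J\in\mathcal G(I)}|J|\,z(J)^2\ge(\gamma-\eta)^2|I| .\tag{2}
$$

Let $V$ be the total length of the maximal bad intervals. These intervals are disjoint, so their families $\mathcal G(I)$ are disjoint. Summing (2) over them and using (1),
$$
\mathbb EV\le\frac{\varepsilon^2N}{\eta(\gamma-\eta)^2}=\frac{27\,\varepsilon^2N}{4\gamma^3}.\tag{3}
$$

**Step 2: Transference.** Let $E_r$ be the event that $C_j\ge\delta$ and $U_j\le\varepsilon$ for some $j\le r$. Suppose that $0\le x\le N-2^{r+1}$ and that the shifted pair $(a_{x+t},b_{x+t})_t$ belongs to $E_r$, with scale $j$.

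Choose $0\le s<2^j$ such that $2^j$ divides $x+s$. Then $(x+s,x+s+2^j]$ is a bad dyadic interval. It lies in a maximal bad interval $(y,y+L]$. Since $y\le x+s<y+L$ and $s<L$, we have $|x-y|<L$.

Each maximal bad interval of length $L$ thus accounts for at most $2L$ values of $x$, and there are at most $2V$ such values in total. The pair $(a,b)$ is stationary, so
$$
(N-2^{r+1}+1)\,\mathbb P(E_r)\le2\,\mathbb EV .
$$
Apply (3), let $N\to\infty$, and then let $r\to\infty$. The resulting bound is $27\varepsilon^2/(2\gamma^3)\le14\varepsilon^2/\gamma^3$. ∎

### A.6 Proposition 5.4

*Proof.* Put $\rho=2\delta$ and $K=\lfloor1/\rho\rfloor$. Let $q$ be the least power of two with $q\ge32\delta^2/\varepsilon^2$. Then $K/q\ge\varepsilon^2/(256\delta^3)$.

There are signs $w_1,\dots,w_q$ with $\|w\|_{(0,q]}\le\sqrt{2q}$ (Rudin, 1959). Extend them periodically. Splitting an interval $B$ into full periods and two remainders gives
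$$
\|w\|_B\le|B|\sqrt{2/q}+2q\le\frac{\varepsilon|B|}{2\rho}+2q .\tag{4}
$$
Let $b_t=w_{t+s}$, where $s$ is uniform modulo $q$.

**Construction of $a$.** Start from $a^0=0$. Stage $k=1,\dots,K$ uses fresh randomness and powers of two $\ell_k<m_k<L_k$.

- Cut $\mathbb Z$ into superblocks of length $L_k$ by a uniformly shifted grid, and cut each superblock into blocks of length $\ell_k$.
- Give each superblock an independent uniform sign $\sigma$ and an independent uniform phase $s'$ modulo $q$.
- Mark each block independently with probability $\rho$.
- Set $a^k_t=\sigma w_{t+s'}$ on marked blocks and $a^k_t=a^{k-1}_t$ elsewhere.

Each $a^k$ is stationary and independent of $b$. Let $a=a^K$.

Conditionally on everything except the signs, a Fourier sum of $a^k$ over $B$ has the form $\sum_r\sigma_rv_r$, with $|v_r|\le\max_{l\le k}L_l$ and $\sum_r|v_r|\le|B|$. Hoeffding's inequality on a grid of $|B|^2$ frequencies then gives
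$$
\mathbb E\|a^k\|_B=o(|B|)\qquad\text{as }|B|\to\infty .\tag{5}
$$

**Choice of scales.** Fix $\eta>0$ and write $R_k=(0,2m_k]$. Choose $\ell_1,m_1,L_1,\ell_2,\dots$ in this order, each sufficiently large. We can ensure that $q\le\eta\ell_k$ and $\ell_k\le\eta m_k$, and that with probability at least $1-\eta$ the following hold for all $k$.

1. The sum of $\|a^{k-1}\|_B$ over stage-$k$ blocks $B\subseteq R_k$ is at most $\eta m_k$. This follows from (5) and Markov's inequality for large $\ell_k$.
2. In every window of length $m_k$ in $R_k$, complete marked stage-$k$ blocks cover a fraction between $0.9\rho$ and $1.1\rho$. This follows from the strong law for large $m_k$.
3. $R_k$ lies in one stage-$k$ superblock, and in one block of each later stage. This holds for large $L_k,\ell_{k+1},\dots,\ell_K$.

**The alarm.** Suppose also that the block containing time 1 is unmarked at every stage. Then $a=a^k$ on $R_k$. Split a window $I\subseteq R_k$ of length $m_k$ into marked blocks, unmarked blocks and at most $2\ell_k$ other points. By (4) and properties 1 and 2,
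$$
u(I)\le0.55\,\varepsilon+5\eta .
$$
Suppose further that the stage-$k$ superblock containing time 1 has phase $s'=s$. Then $a_tb_t=\sigma$ on its marked blocks within $R_k$. On an unmarked block $B\subseteq R_k$ we have $|\sum_{t\in B}a_tb_t|\le q\|a^{k-1}\|_B$, since $b$ is a sum of $q$ exponentials with coefficients of modulus at most one. Hence
$$
c(I)\ge1.8\,\delta-(q+2)\eta .
$$
For small $\eta$, the event in Theorem 5.3 occurs at the scale $2^j=m_k$.

Marks and phases are independent, so that event has probability at least
$$
(1-\rho)^K\big(1-(1-1/q)^K\big)-\eta\ \ge\ \tfrac18\min\{1,K/q\}-\eta .
$$
Taking $\eta$ small proves the claim. ∎

### A.7 Theorem 6.1

*Proof.* **Part (a).** For each $i$, the sequences $a$ and $b$ are independent and stationary. Theorem 5.3 gives
$$
\mathbb P(i\text{ raises an alarm at some scale})\le\frac{14\,\varepsilon_i^2}{(\delta_i/2)^3}=\frac{\alpha}{i(i+1)} .\tag{6}
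$$
These bounds sum to $\alpha$.

For the other parts, note that a sum over a window in $\mathcal W_j$ is the difference of two initial sums of length at most $2^{j+1}$. The limits in Birkhoff's theorem and in (F3) therefore hold uniformly over $\mathcal W_j$ as $j\to\infty$.

**Part (b).** By (6) and the Borel–Cantelli lemma, almost surely only finitely many indices ever raise an alarm. It remains to show that each fixed index does so at finitely many scales.

By ergodicity and independence, almost surely
$$
C_{i,j}\to|\mathbb Ef_i|\,|\mathbb Eg_i|\le|\mathbb Ef_i| .
$$
Taking $\theta=0$ in the definition of $u(I)$ gives, almost surely,
$$
\liminf_jU_{i,j}\ge|\mathbb Ef_i|-\delta_i/2 .
$$
Infinitely many alarms would force $|\mathbb Ef_i|\ge\delta_i$, and hence $\varepsilon_i\ge\delta_i/2$. This contradicts the definition of $\varepsilon_i$.

**Part (c).** Let $i$ index the triple supplied by Proposition 4.2. By Birkhoff's theorem, $C_{i,j}\to|\mathbb Ef_ig_i|>\delta_i$ almost surely.

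Put $p=\mathbb E[f_i\mid\mathcal K_X]$ and $a'_t=(f_i-p)(S^tX)$. By Birkhoff's theorem and (F3), almost surely and uniformly over $I\in\mathcal W_j$,
$$
\frac1{|I|}\sum_{t\in I}|a_t-a'_t|\to\mathbb E|p|<\frac{\delta_i}2,\qquad\frac{\|a'\|_I}{|I|}\to0 .
$$
Thus $a'$ is eventually feasible in the minimum defining $u(I)$, and $U_{i,j}\to0$. Index $i$ is active and raises an alarm at every sufficiently large scale.

The final assertion follows from (b), (c) and Proposition 4.2. ∎

### A.8 Theorem 6.2

We use the following consequence of Baire's theorem.

**(B)** *If continuous functions $F_n$ from a complete metric space to $[0,1]$ converge to 1 on a dense set, then $\limsup_nF_n=1$ on a dense $G_\delta$ set.*

Indeed, each set $\bigcup_{n\ge r}\{F_n>1-1/r\}$ is open and dense, and $\limsup_nF_n=1$ on their intersection.

*Proof.* Let $\Lambda$ be the countable group of frequencies of $\mu$. Fix $\theta\in\Lambda\setminus\{0\}$ and a corresponding eigenfunction $\chi$, with $|\chi|=1$ and $\mathbb E\chi=0$. Label two points of the alphabet of $Y$ as 0 and 1.

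**A family of independent pairs.** Let $(\xi_k)_{k\ge1}$ be i.i.d. uniform on $\mathbb T$, and let $(V_t)_{t\in\mathbb Z}$ be i.i.d. uniform on $[0,1]$. Take these sequences and $X\sim\mu$ to be mutually independent. For $\omega\in\mathbb T^{\mathbb N}$, define
$$
q_t=\frac12+\sum_{k\ge1}2^{-k-1}\cos\big(2\pi(\xi_k+t\omega_k)\big),\qquad Y_t=1\{V_t\le q_t\}.
$$
The law $P_\omega$ of $(X,Y)$ is stationary and is a product. Each $q_t$ is continuous in $\omega$. Hence $F_n(\omega)=\mathbb E_{P_\omega}\psi_n$ is continuous on the compact metrizable space $\mathbb T^{\mathbb N}$.

**Generic members are ergodic.** Let $D_0$ be the set of $\omega$ such that $\sum_kn_k\omega_k\notin\Lambda$ for every nonzero, finitely supported integer vector $(n_k)$. This is a countable intersection of open dense sets.

For $\omega\in D_0$, rotation by $\omega$ on $\mathbb T^{\mathbb N}$ is ergodic, and its frequencies are the integer combinations of the $\omega_k$. By (F2), its product with $\mu$ and with the i.i.d. process $V$ is ergodic. The pair $(X,Y)$ is a factor of this system, so $P_\omega$ is an independent law in $\mathcal E(\mu)$.

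**A dense set of members is rejected.** Let $D_1$ be the set of $\omega$ such that, for some $k$, we have $\omega_k=\theta$ and $\omega_l\ne\pm\theta$ for all $l\ne k$. This set is dense, because a basic open set restricts only finitely many coordinates.

For a binary sequence $y$, define
$$
H(y)=\lim_{n\to\infty}\frac1n\sum_{t=1}^ny_t\,e(-t\theta),
$$
with $H(y)=0$ if the limit does not exist. Then $H\circ S=e(\theta)H$.

Fix $\omega\in D_1$. By the strong law, applied conditionally on $\xi$, we may replace $Y_t$ by $q_t$ when computing $H(Y)$. The series defining $q_t$ converges uniformly, and only its $k$th term contributes. Thus, almost surely,
$$
H(Y)=\begin{cases}2^{-k-2}e(\xi_k),&\theta\ne1/2,\\ 2^{-k-1}\cos(2\pi\xi_k),&\theta=1/2.\end{cases}
$$
In both cases $H(Y)\ne0$ almost surely.

Consider the ergodic decomposition of $P_\omega$. Since $\mu$ is ergodic, almost every component $\lambda$ belongs to $\mathcal E(\mu)$. Almost every component also satisfies $\lambda(H(Y)\ne0)=1$. Under such a component, $\chi(X)\overline{H(Y)}$ is shift-invariant, so it equals a nonzero constant. If $\lambda$ were a product, this constant would be $\mathbb E\chi\cdot\mathbb E_\lambda\overline H=0$.

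Almost every component is therefore dependent. The hypothesis on $\psi$ and bounded convergence give $F_n(\omega)\to1$.

**Conclusion.** By (B), $\limsup_nF_n=1$ on a dense $G_\delta$ set. By Baire's theorem this set meets $D_0$, which proves the first assertion. For the second, take any ergodic binary process that is not weakly mixing, such as the coding of an irrational rotation by a half-circle. ∎

### A.9 Corollary 7.1

*Proof.* Call a set of series *separating* if it is independent of its complement. If $A$ and $B$ are separating, the four groups $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$ are mutually independent. The separating sets therefore form an algebra. Its atoms are the finest partition into mutually independent groups.

Every subprocess of a weakly mixing process is weakly mixing. By Theorem 6.1, all of the finitely many tests are eventually correct, almost surely. By part (a) and a union bound, with probability at least $1-\alpha$ no separating set is ever rejected. On that event, every output refines the true partition. ∎

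### A.10 Proposition 7.2

*Proof.* **Part (a).** Drop the index $i$, and let $m=2^j$, so that $4m\le n<8m$. The sequence $a'_t=a_t-\mathbb Ef$ is feasible in the definition of $u(I)$.

For a window $I$, the modulus of $\sum_{t\in I}a'_te(t\theta)$ is $2\pi m^2$-Lipschitz in $\theta$. Hence $u(I)\le\varepsilon$ whenever this modulus is at most $\varepsilon m/2$ on a uniform grid of $\lceil13m/\varepsilon\rceil$ frequencies. Apply the sub-Gaussian bound to the real and imaginary parts. Each grid point fails with probability at most $4\exp(-\varepsilon^2m/(16\tau))$.

Similarly, $\mathbb P(c(I)<\delta)\le2\exp(-\delta^2m/(2\tau))$. A union bound over the $m$ windows gives
$$
\mathbb P(\varphi_n=0)\le\frac{58m^2}{\varepsilon}\exp\Big(-\frac{\varepsilon^2m}{16\tau}\Big),
$$
which implies the stated bound.

For a dependent i.i.d. law, choose $A\in\sigma(X_0)$, $B\in\sigma(Y_0)$ and a rational $\delta$ with $0<3\delta<|\operatorname{Cov}(1_A,1_B)|$. Approximate $1_A-\mathbb P(A)$ and $1_B$ within $\delta/2$ in $L^1$ by features of width zero. Both moment conditions follow, and Hoeffding's lemma gives $\tau=1$.

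**Part (b).** Fix words $x$ and $y$ of length $n$, and let $R$ denote cyclic rotation. Extend both words periodically and shift them by independent uniform phases. This gives an independent stationary pair, so
$$
\frac1{n^2}\sum_{s,s'=1}^n\psi_n(R^sx,R^{s'}y)\le\alpha .
$$
Keep only the terms with $s=s'$, and integrate over an i.i.d. law of $(x,y)$. This law is invariant under simultaneous rotation, so $\mathbb E\psi_n/n\le\alpha$. ∎

### A.11 Proposition 7.3

*Proof.* The stationary laws of binary pairs form a compact metrizable space in the weak topology, and $\lambda\mapsto\mathbb E_\lambda\psi_n$ is continuous. We use three standard facts about this space (Denker et al., 1976): entropy is upper semicontinuous, periodic laws are dense, and ergodic laws form a $G_\delta$ set. The same facts hold for any finite alphabet.

The first two facts show that the zero-entropy laws form a dense $G_\delta$ set. Under such a law, $Y_0$ is determined by the past of $Y$, so $X$ does not Granger-cause $Y$.

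Finite-order Markov laws with positive transition probabilities are dense and mixing. A law $\lambda$ is weakly mixing exactly when $\lambda\otimes\lambda$ is ergodic. Hence the weakly mixing laws also form a dense $G_\delta$ set.

Perturb the transition probabilities of such a Markov law slightly, so that the conditional probability of $Y_0=1$ given the joint past always changes when $X_{-1}$ is flipped. Positivity of the transitions implies that this flip preserves null sets. The conditional probability therefore cannot be a function of the past of $Y$ alone. Thus, weakly mixing laws under which $X$ Granger-causes $Y$ are dense.

A weakly consistent test has $\mathbb E\psi_n\to1$ on this dense set. By (B) and Baire's theorem, $\limsup_n\mathbb E\psi_n=1$ under some weakly mixing law of zero entropy. This contradicts consistency. ∎
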